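# The exact fragile-to-robust transition in the generalized Lotka–Volterra model at large variability

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the stable equilibria of the generalized Lotka–Volterra equations with Gaussian interactions of variability σ and reciprocity γ. We assume that σ is large but fixed, that the mean competition is strong, and that γ is at most a constant multiple of $1/\sqrt{\log\sigma}$. In this regime we prove a sharp transition as the number of species diverges. Below a critical reciprocity no equilibrium is stable, and almost every trajectory is bounded but does not converge. Above it there are exponentially many point attractors, and their typical number is given exactly by a replica-symmetric formula. The critical reciprocity is the zero of that formula. It lies strictly above the annealed prediction, and is asymptotic to $1/\sqrt{\log\sigma}$.

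## 1 Introduction

A large community with reciprocal interactions descends an energy landscape, whose minima are resting states. With non-reciprocal interactions there may be no resting state at all. The random generalized Lotka–Volterra equations interpolate between these situations. Their unique fixed point loses stability at $\sigma=\sqrt2/(1+\gamma)$ [4], and replica calculations predict exponentially many equilibria beyond that value [2,3].

Louis-Sarrola and Ros [1] divided this regime into a *fragile* phase, where every internally stable equilibrium can be invaded, and a *robust* phase, where exponentially many cannot. Their quenched equations become numerically inaccessible at the relevant diversities. They therefore located the boundary by conjecturing that the quenched and annealed complexities agree there. A fit then suggested that the robust phase requires $\gamma>0.549$.

Here we solve the quenched problem rigorously for each sufficiently large σ, in a range of γ that contains the transition. The two phases exist, and the boundary is the threshold for point attractors of the differential equation. The annealed calculation misplaces it by a small but nonzero amount, and the limit 0.549 is incorrect.

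The closest results concern isotropic random fields. An annealed stability transition was found in [6], concentration of the number of equilibria on the sphere was proved in [7], and a recent replica calculation predicts a quenched shift of the transition [5]. For a yes/no competition model, a heuristic argument in [8] suggests that any positive reciprocity can produce many stable states.

Our proof uses conditional moments in the manner of Bolthausen and Ding–Sun [9], with the second moment restricted to typical configurations as in [11]. Planting a solution of the TAP equations follows Huang [10]. Amplifying a small probability by concentration goes back to Frieze [12].

## 2 The multiple equilibria phase

**Fixed points and stability.** For $S$ species, consider

$$\dot N_i=N_iF_i,\qquad F=\mathbf 1-N-\alpha N,\qquad \alpha_{ij}=\frac\mu S+\frac{\sigma}{\sqrt S}a_{ij}.$$

The $a_{ij}$ are centered Gaussians with $\mathbb E\,a_{ij}a_{kl}=\delta_{ik}\delta_{jl}+\gamma\delta_{il}\delta_{jk}$. At an equilibrium $N\ge0$ with support $I$, let $H=-(1+\alpha)_I$, where a subscript denotes restriction. Internal stability in [1] refers to $H$, whereas the linearized dynamics involves $\operatorname{diag}(N_I)H$. We treat both.

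- An equilibrium is *stable* if $F_i<0$ off $I$ and both matrices have their spectrum in $\operatorname{Re}z<0$.
- It is *weakly stable* if $F_i\le0$ off $I$ and at least one of them has its spectrum in $\operatorname{Re}z\le0$.

Their numbers are $\mathcal N^-\le\mathcal N^+$. The count of [1] lies between the two.

**Order parameters.** For a diversity $\phi=k/S$, put $\langle f,g\rangle=k^{-1}\sum_if_ig_i$, $\|f\|^2=\langle f,f\rangle$ and $(f\otimes g)w=\langle g,w\rangle f$. Set

$$W=-\frac a{\sqrt k},\quad b=\frac1{\sigma\sqrt\phi},\quad\beta=\frac b{1+\gamma},\quad\nu=\frac{\mu\sqrt\phi}\sigma,\quad\theta=\frac\gamma{1+\gamma}.$$

Then $1+\alpha=\sigma\sqrt\phi\,(b-W+\nu\mathbf 1\otimes\mathbf 1)$. May's bound $\phi\le\phi_{\rm May}=[\sigma(1+\gamma)]^{-2}$ reads $\beta\ge1$.

Given an uninvadable equilibrium, let $x$ be the multiple of $N$ with $\|x\|=1$, and let $m=\langle\mathbf 1,x\rangle$. For a unique $t<\nu m$,

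$$h=Wx,\qquad x=\frac{(h-t)_+}b,\qquad N=\frac{x}{\sigma\sqrt\phi\,(\nu m-t)}.\tag1$$

We classify equilibria by $(\phi,t,m)$, or equivalently by $(\beta,t,m)$.

**Annealed complexity.** Write $\varphi_{s^2}$ for the centered normal density of variance $s^2$, Φ for the standard normal distribution function, and $\bar\Phi=1-\Phi$. The logarithmic potential of the elliptic law is

$$\ell(b)=\begin{cases}\tfrac12\gamma g^2-\log g,& b=g^{-1}+\gamma g,\ \ 0<g\le1,\\[2pt] \tfrac12\big(b^2/(1+\gamma)-1\big),&0\le b\le1+\gamma.\end{cases}$$

Let $Q=b^2+2btm+t^2-\theta(b+tm)^2$ and

$$\mathcal S(m)=\inf_{A>0,\,B}\Big\{\log\int_0^\infty e^{-Ax^2/2-Bx}\frac{dx}{\sqrt{2\pi}}+\frac A2+Bm\Big\}.$$

In these variables, the annealed Kac–Rice exponent of [1] is $\phi G^A$, where

$$G^A=-\log\phi+\frac{1-\phi}\phi\log\frac{\Phi(t)}{1-\phi}+\mathcal S(m)-\frac Q2+\ell(b).\tag2$$

## 3 The conditioned Kac–Rice computation

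**Outline of the computation.** In a given sample, some species belong to more equilibria than others, and this bias spoils the annealed count. We encode it in two Gaussian fields per species and condition on the TAP equations that they solve. After this conditioning, the first two moments agree at exponential order. Most of the equilibria so obtained survive small perturbations of the interactions, which lets Gaussian concentration finish the proof.

**The single-species problem.** Let $(u,v)$ be centered Gaussian with covariance

$$\mathsf V=\begin{pmatrix}q&\gamma r\\ \gamma r&\hat q\end{pmatrix}.$$

For a scalar $h$, put $x=(h-t)_+/b$, $n=1_{h>t}$ and $y=(h-u-\gamma\chi x)/(1-q)$. Define

$$\mathcal L(u,v,s^2)=\log\int\varphi_{s^2}(h-u-\gamma\chi x)\,e^{vx-\kappa x^2/2-\lambda x-\omega n}\,dh .$$

Brackets $[\cdot]$ denote the average with this weight at $s^2=1-q$. Let $\bar x=[x]=\partial_v\mathcal L$ and $\bar y=[y]=\partial_u\mathcal L$. The seven unknowns $(\kappa,\lambda,\omega,\chi,q,\hat q,r)$ solve

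$$\begin{gathered}\mathbb E[n]=\mathbb E[x^2]=\phi,\qquad\mathbb E\bar x=\phi m,\qquad\mathbb E([xy]-\bar x\bar y)=\phi\chi,\\ \mathbb E\bar x^2=\phi q,\qquad\mathbb E\bar y^2=\phi\hat q,\qquad\math E\bar x\bar y=\phi r.\end{gathered}\tag3$$

The replica-symmetric exponent is

$$G=\ell(b)-\log b+\frac{\mathbb E\mathcal L(u,v,1-q)}\phi+\frac\kappa2+\lambda m+\omega-\frac\gamma2(\chi^2+2\chi r)-\frac{\hat q(1-q)}2.\tag4$$

Setting $q=\hat q=r=0$, and dropping both $\bar x\bar y$ and the second line of (3), defines the *annealed solution*. It has $\chi=(b+tm)/(1+\gamma)$ and reduces (4) to (2).

Define τ by $\bar\Phi(\tau)=\sigma^{-2}$, so that $\tau\sim2\sqrt{\log\sigma}$. The relevant parameters form the box

$$\mathcal B=\big\{1\le\beta\le1+2\tau^{-1/2},\quad|t-\tau|\le\tau^{1/2},\quad e^{-\tau^{3/2}}\le1-m\le\tau^{-1/2}\big\}.$$

Fix $\Gamma\ge3$, and let $3/2\le\gamma\tau\le\Gamma$ with σ large. On $\mathcal B$, the system (3) has exactly one solution within $\sqrt\phi$ of the annealed one (Lemma 4). Using that solution, set

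$$\Sigma(\sigma,\gamma)=\max_{\mathcal B}\phi G,\qquad\Sigma^A(\sigma,\gamma)=\max_{\mathcal B}\phi G^A.$$

## 4 Results

**Theorem.** *For every $\Gamma\ge3$ there are $\sigma_0$ and $C$ with the following property. Fix $\sigma\ge\sigma_0$ and $\mu\ge C\sigma^2\log\sigma$. Each of $\Sigma(\sigma,\cdot)$ and $\Sigma^A(\sigma,\cdot)$ has a unique zero in $[3/(2\tau),\Gamma/\tau]$, denoted $\gamma_{FR}$ and $\gamma_A$ respectively.*

**(a) Fragile phase.** *If $0\le\gamma<\gamma_{FR}$, then with probability tending to one as $S\to\infty$, $\mathcal N^+=0$, and Lebesgue-almost every positive initial condition gives a bounded trajectory that does not converge.*

**(b) Robust phase.** *If $\gamma_{FR}<\gamma\le\Gamma/\tau$, then in probability*

$$\lim_{S\to\infty}\frac{\log\mathcal N^-}S=\lim_{S\to\infty}\frac{\log\mathcal N^+}S=\Sigma(\sigma,\gamma),\qquad 0<\Sigma<\Sigma^A.$$

**(c) The critical line.** *We have $\gamma_{FR}>\gamma_A$. As $\sigma\to\infty$,*

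$$\gamma_{FR}-\gamma_A\le\sigma^{-2+o(1)},\qquad\gamma_{FR}=\frac1{\sqrt{\log\sigma}}+O\Big(\frac{\log\log\sigma}{\log\sigma}\Big).$$

Parts (a) and (b) are exact at fixed σ, with no error term in σ.

## 5 Discussion

For $\gamma_A<\gamma<\gamma_{FR}$, the annealed complexity is positive although a typical ecosystem has no stable equilibrium. The narrowness of this interval is consistent with the numerical agreement observed in [1]. The slow decay of $\gamma_{FR}$ also makes a positive limit look plausible in a fit at moderate σ.

The value of $\sigma_0$ is not explicit, and the theorem does not cover $\gamma>\Gamma/\tau$ or $\gamma=\gamma_{FR}$. Part (b) provides attractors but does not estimate their basins.

# Appendix

## A Model setup and definitions

Constants $C,c$ depend only on Γ unless otherwise indicated. The letter $K$ denotes any factor bounded by $\exp(C\tau^{3/2})$. On $\mathcal B$ we have $\log(1/\phi)\sim\tau^2/2$, so $K\phi^c\to0$ as $\sigma\to\infty$. Errors vanishing in that limit are written $o_\sigma(1)$.

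At fixed σ, the notation $o(1)$ refers to $S\to\infty$, followed by the removal of auxiliary tolerances. Exponential rates in probability bounds may depend on all fixed parameters. We write $\mathsf W,\mathsf W^0$ for copies of $W$.

The covariance is

$$k\operatorname{Cov}(\langle f,Wg\rangle,\langle f',Wg'\rangle)=\langle f,f'\rangle\langle g,g'\rangle+\gamma\langle f,g'\rangle\langle f',g\rangle.\tag5$$

Hence, given $We=h$ with $\|e\|=1$, the matrix $W$ has the law of

$$\mathsf W^0+d\otimes e+\gamma e\otimes d-\gamma\langle e,d\rangle e\otimes e,\qquad d=h-\mathsf W^0e.\tag6$$

Suppose a centered Gaussian vector $V$ has covariance $\mathsf C\otimes\mathrm{Id}_S$ off a subspace of bounded dimension, with covariance bounded below on that subspace. For every test vector Λ, its density at $V_0$ is at most

$$e^{o(S)}\det(2\pi\mathsf C)^{-S/2}\exp\big(-k\langle\Lambda,V_0\rangle+\tfrac{k^2}2\operatorname{Var}\langle\Lambda,V\rangle\big).\tag7$$

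Finally, let $|I|=k+o(k)$, and let $E$ have bounded rank and a norm with Gaussian tails. For fixed $p\ge1$,

$$\mathbb E|\det(b-W_I-E)|^p\le e^{pk\ell(b)+o(k)}.\tag8$$

To see this, truncate the singular values from below. The truncated log-determinant is Lipschitz, so it concentrates, and $E$ changes only boundedly many of its terms by interlacing. As the truncation is removed, its normalized limit decreases to the logarithm of the Fuglede–Kadison determinant, which is $\ell(b)$ [17]. The same argument gives the matching lower bound on any event of probability near one where the least singular value is bounded below.

## B The annealed calculation

**Lemma 1.** *The expected number of uninvadable equilibria with parameters in a compact set $\mathcal C\subset\{\phi>0\}$ is at most $\exp(S\max_{\mathcal C}\phi G^A+o(S))$. There are $\phi_0,t_0>0$ such that, for every $\varepsilon>0$, with high probability all weakly stable equilibria satisfy $\phi\ge\phi_0$, $|t|\le t_0$ and $\beta\ge1-\varepsilon$.*

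*Proof.* For each support $I$, apply Kac–Rice to $(x,t)\mapsto W_Ix-bx-t\mathbf 1$, with $x>0$ and $\|x\|=1$. There are four factors.

- The density is $(2\pi)^{-k/2}(1+\gamma)^{-1/2}e^{-kQ/2}$.
- The absent species independently contribute $\Phi(t)^{S-k}$.
- The Jacobian is $\sqrt k$ times the absolute determinant of a bounded-rank perturbation of $b-W_I$.
- The area with a given $m$ is at most $(2\pi)^{k/2}e^{k\mathcal S(m)+o(k)}$, as follows by integrating $\prod_ie^{-Ax_i^2/2-Bx_i}$ over a spherical shell.

The first claim follows from (8) and the upper semicontinuity of $G^A$.

For all $k$, Hadamard's inequality bounds the expected Jacobian by $\sqrt k(1+|t|)(C+Cb)^k$. Also $2Q\ge b^2+2btm+t^2$. For $k\le\phi_0S$, the binomial, area and Jacobian factors have an arbitrarily small exponential rate when $\phi_0$ is small. They are outweighed by $e^{-kb^2/4}=e^{-S/(4\sigma^2)}$ if $t\ge0$, and by $2^{-(S-k)}$ if $t\le0$. For $k\ge\phi_0S$, Gaussian decay excludes large $|t|$.

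On the uniform sphere, $\mathbb E\prod|x_i|^{-1/2}\le C^k$. We may therefore discard the points with $\prod x_i<e^{-C_1k}$, for a large constant $C_1$. At the remaining points with $\beta<1-\varepsilon$, Lemma 9 makes weak stability superexponentially unlikely. Cauchy–Schwarz completes the proof. ∎

Define

$$P(b,\zeta)=\tfrac12b^2+b\zeta-\tfrac\theta2(b+\zeta)^2-\ell(b)-\min_{p>0}\big(\tfrac12p^2+p\zeta-\log p\big).$$

The minimizer $p_\zeta$ solves $\zeta=1/p-p$. Choosing $A=p_{tm}^2$ and $B=tp_{tm}$ in $\mathcal S$ gives

$$G^A\le-\mathcal I-P(b,tm).\tag9$$

Here $\phi\mathcal I$ is the relative entropy of Bernoulli$(\phi)$ with respect to Bernoulli$(\bar\Phi(t))$. With $j=\log(\phi/\bar\Phi(t))$, we have $\mathcal I\ge j-1+e^{-j}$.

**Lemma 2.** *Let $\beta\ge1$. Then $P\ge0$ for $\zeta\le0$, and $P>0$ for $0<\zeta\le1/\gamma-1$. For all $\zeta\ge0$,*

$$P\ge\beta\zeta-\theta\zeta^2/2-\log(1+\zeta)-1/2.$$

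*Proof.* With $g$ as in the definition of $\ell$, we have $\partial_\beta P=\zeta+1/g-g$. If $\zeta\le0$, the minimum over $\beta\ge1$ occurs at $1/g=p_\zeta$, where $P=0$.

If $\zeta>0$, then $P\ge(\beta-1)\zeta+P|_{\beta=1}$, and

$$P|_{\beta=1}+\tfrac\theta2\zeta^2=\zeta+\log p_\zeta+\tfrac12(p_\zeta^2-1)=\int_0^\zeta(1-p_w)\,dw.$$

We have $p_w>1/(1+w)$, which gives the last claim. Also $1-p_w>w/(2+w)$, so the integral exceeds $\zeta^2/(4+2\zeta)$. This is at least $\theta\zeta^2/2$ when $\zeta\le1/\gamma-1$. ∎

**Lemma 3.** *Let $\gamma\tau\le\Gamma$ and $\Psi=\theta\tau^2/2-\tau$. Then $\max_{\mathcal B}\phi G^A\ge\phi_{\rm May}(\Psi-C\log\tau)$. If $\beta\ge1$ and $G^A\ge0$ at a point, then $\gamma\tau\ge2-o_\sigma(1)$ and $\phi G^A\le\phi_{\rm May}(\Psi+C\log\tau)$ there. If that point is outside $\mathcal B$, then $\phi G^A\le\phi_{\rm May}(\Psi-\sqrt\tau/4)$.*

*Proof.* As $m\uparrow1$, $\mathcal S(m)=\frac12\log(1-m^2)+O(1)$. Evaluating (2) at $(\beta,t,m)=(1,\tau,1-1/\tau)$ gives the first bound.

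Suppose $G^A\ge0$. Then $m>0$, since $\mathcal S(0)=-\infty$. If $t\le0$, then $\mathcal I>0$, because $\phi<1/2$. Thus (9) and Lemma 2 force $\zeta=tm>1/\gamma-1\ge\tau/(2\Gamma)$, and

$$0\le G^A+\mathcal I\le\theta\zeta^2/2-\beta\zeta+\log(1+\zeta)+1/2.$$

It follows that $b\le C(1+t/\tau)$ and $\mathcal I\le\Gamma t^2/(2\tau)$.

Now $\phi=\bar\Phi(\tau)/b^2$. Hence $j\ge(t^2-\tau^2)/2-2\log b$ for $t\ge\tau$, and $j\le(t^2-\tau^2)/2$ for $0\le t\le\tau$. The bound on $\mathcal I$ gives $\tau-1\le t\le\tau+C$.

With $w=m/\beta\ge c$, we obtain

$$\phi G^A/\phi_{\rm May}\le\theta\tau^2w^2/2-\tau w+C\log\tau.$$

So $\theta\tau w\ge2-o_\sigma(1)$, and the right side is at most $\Psi-\tau(1-w)/2+C\log\tau$. Finally, $G^A\le\mathcal S(m)+C\tau$ forces $1-m\ge e^{-C\tau}$. A point outside $\mathcal B$ must therefore have $1-w>\tau^{-1/2}$. ∎

## C Self-consistent equations

In Appendices C–F, the parameters lie in $\mathcal B$ and $3/2\le\gamma\tau\le\Gamma$. Write $(u,v)=\mathsf V^{1/2}\xi$ with ξ standard Gaussian. Call a function of ξ *tame* if it is bounded by $K(1+|\xi|)^C$. Put

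$$\hat\chi=\phi^{-1}\mathbb E\,\partial_u\bar y,\qquad e=\Big(\frac u{\sqrt q},\ \frac v{\sqrt{\hat q}},\ \frac{\bar x}{\sqrt{\phi q}},\ \frac{\bar y}{\sqrt{\phi\hat q}}\Big).$$

**Lemma 4.** *The system (3) has a unique solution within $\sqrt\phi$ of the annealed solution, and it is continuous in the parameters. At fixed $(\beta,t,m)$, the difference $G-G^A$ is $O(K\phi)$ and $K\phi$-Lipschitz in γ. Moreover,*

$$q=\phi m^2+O(K\phi^2),\qquad c\phi^2\le\hat q\le K\phi,$$

*and the four components of $e$ are tame.*

*Proof.* The single-species weight has two branches. The absent branch has mass $\Phi((t-u)/s)$. The present branch is a truncated Gaussian in $x$, whose mass and first two moments are adjusted by $(\kappa,\lambda,\omega)$. At the annealed solution its variance $1-m^2$ lies between $1/K$ and $2\tau^{-1/2}$. The annealed equations, divided by ϕ, therefore have a Jacobian with inverse of norm at most $K$.

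Near this solution, for $|u|,|v|\le1$ and $|s^2-1|\le1/\tau$, we have $e^{\mathcal L}=1+O(K\phi)$. Derivatives of $\mathcal L$ of each fixed order are also $O(K\phi)$ there. For arbitrary fields, these derivatives are bounded by $K(1+|u|+|v|)^C$, being cumulants of a mixture of truncated Gaussians. Consequently:

$$\text{at fields of the form }\sqrt\phi\times\text{tame, the derivatives of }\mathcal L\text{ are }\phi\times\text{tame}.\tag{10}$$

Indeed, if such a field exceeds one, then $1/\phi$ itself obeys a tame bound.

By Gaussian interpolation, the second line of (3) expresses $(q,\hat q,r)$ by a map of size and Lipschitz constant $O(K\phi)$. This map preserves the convex cone of Gram matrices. Combine it with the Newton iteration for the first line, using the annealed Jacobian. The result is a contraction near the annealed solution, which it moves by $O(K\phi)$. This gives existence, uniqueness and the estimates on $G-G^A$. The formula for $q$ follows from (10).

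At the annealed solution, integration by parts on the absent branch gives

$$[y(y-t)]-1=\phi\big((b-\gamma\chi)\chi-1\big)\le-\phi\tau/3.\tag{11}$$

Here we used $b=1+o_\sigma(1)$ and $\gamma\chi\ge3/2-o_\sigma(1)$. Thus $c_0=\mathbb E\bar y/\phi$ satisfies $\hat\chi-tc_0\le-\tau/4$. The first two terms of the Hermite expansion of $\bar y$ give

$$\hat q\ge\phi\big(c_0^2+(1-\gamma)q\hat\chi^2\big)\ge c\phi^2.$$

By (10), $\bar y-\mathbb E\bar y$ is $\phi^{3/2}\times$ tame, and $|\mathbb E\bar y|\le\sqrt{\phi\hat q}$. So $e_4$ is tame. The other components are immediate. ∎

## D Conditioning on the TAP equations

For $U=(u,v)\in\mathbb R^{2S}$, let $X(U)=(\bar x,\bar y)$, evaluated species by species. The TAP equations are

$$\mathcal WX(U)=U+\Theta X(U),\qquad\mathcal W=\operatorname{diag}(W,W^T),\qquad\Theta=\begin{pmatrix}\gamma\chi&1-q\\ \hat\chi&\gamma\chi\end{pmatrix}.\tag{12}$$

The matrix Θ is obtained from $\bar D=\phi^{-1}\mathbb E\,\partial X$ by multiplying its diagonal by γ.

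We first replace $X$ by a smooth bounded cutoff. By the contraction in Lemma 4, the cutoff has its own self-consistent $\mathsf V$ and Θ, which converge to the original ones as it is removed. Let $\mathbb P_U$ be the law of $W$ conditioned on (12), with independent $N(0,\delta^2)$ noise added to each equation. Limits are taken in the order $S\to\infty$, then $\delta\to0$, then removal of the cutoff.

Call $U$ *typical* if the empirical law of $(U,X(U))$ is within $o(1)$ of its Gaussian model in quadratic Wasserstein distance.

**Lemma 5.** *For every sequence of events $\mathcal A$,*

$$\mathbb P(\mathcal A)\le o(1)+e^{o(S)}\sup_{U\ \rm typical}\mathbb P_U(\mathcal A).$$

*Proof.* Put

$$\mathcal F(U)=U+(\Theta-\mathcal W)X(U),\qquad Z=\int_{\rm typical}\prod_i\varphi_{\delta^2}(\mathcal F_i(U))\,dU,\qquad d_0=\tfrac12\operatorname{Tr}\Theta\bar D.$$

Apply (7) with $\Lambda=\mathsf V^{-1}U$. Gaussian integration by parts gives $\langle X_a,\Lambda_b\rangle=\bar D_{ab}+o(1)$. By (5), the linear term and the scaled variance both equal $\langle U,\mathsf V^{-1}U\rangle+2d_0+o(1)$. Therefore

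$$\mathbb E[Z1_{\mathcal A}]\le e^{-kd_0+o(S)}\sup_U\mathbb P_U(\mathcal A).$$

It remains to show that $Z\ge e^{-kd_0-o(S)}$ with high probability.

*An approximate solution.* Start from independent $N(0,\mathsf V)$ fields $U^0$. Set $U^1=\mathcal WX(U^0)$ and $U^{l+1}=\mathcal WX(U^l)-\Theta X(U^{l-1})$.

The matrix $W$ is a linear combination of an i.i.d. Gaussian matrix and its transpose, so state evolution applies [14]. It states that the empirical law of finitely many iterates converges, with all moments, to a centered Gaussian law. The covariance of $U^{l+1}$ and $U^{l'+1}$ is $\phi^{-1}\mathbb EX(U^l)X(U^{l'})^T$, with its off-diagonal entries multiplied by γ.

Each iterate thus has covariance $\mathsf V$. By (10) and Hölder's inequality,

$$\mathbb E|U^{l+1}-U^l|^2\le K\phi\,\mathbb E|U^l-U^{l-1}|^2.$$

A late iterate is therefore a typical $U_0$ with $\|\mathcal F(U_0)\|\le\delta^2$.

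*Its Jacobian.* Let $D=\partial X(U_0)$. The singular value distribution of $\partial\mathcal F=1+\Theta D-\mathcal WD$ converges to that of its free model. The dependence of $D$ on $W$ is harmless: concentration has speed $S^2$, while a net of such block-diagonal matrices has size $e^{O(S)}$.

In the Fock representation, $\mathcal W=L+L'^*$, where $L,L'$ are matrices of creation operators and $L'^*DL=\Theta$. Hence

$$1+s^2\Theta D-s\mathcal WD=(1-sL'^*D)(1-sLD).$$

Both $\|DL\|^2$ and $\|L'^*D\|^2$ are at most $C\phi^{-1}\mathbb E\|D\|^2\le K\phi$. For $0\le s\le1$, the operator thus has a bounded inverse. The expectation of that inverse onto functions of $U$ is the identity. The derivative in $s$ of the log-determinant per species is then $\phi s\operatorname{Tr}\Theta\bar D$, which integrates to $\phi d_0$.

*Its volume.* Compare the integral $Z$ with the Gaussian law centered at $U_0$ and having covariance $\delta^2(\partial\mathcal F^T\partial\mathcal F+\varepsilon)^{-1}$. With high probability, a sample from this law is typical and satisfies $\sum_i\mathcal F_i^2\le2S\delta^2(1+o(1))$, since the Taylor remainder has norm $O(\delta^2)$. Comparing densities gives

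$$Z\ge e^{-o(S)}\det(\partial\mathcal F^T\partial\mathcal F+\varepsilon)^{-1/2}.$$

Let $\varepsilon\to0$ after $\delta\to0$. ∎

The conditional law is explicit. For $V\in\mathbb R^{2S}$ and $\Lambda=\mathsf V^{-1}V$, put

$$B[V]=\Lambda_1\otimes\bar x+\bar y\otimes\Lambda_2+\gamma(\bar x\otimes\Lambda_1+\Lambda_2\otimes\bar y).$$

By (5), this is the form of a Gaussian regression on $(W\bar x,W^T\bar y)$. The integration by parts above shows that $B[U]$ satisfies (12) up to $o(1)$. It is therefore the conditional mean, up to $o(1)$.

More generally, for each $\varepsilon>0$ and small enough tolerances, a sample of $\mathbb P_U$ can be coupled to within ε in operator norm with

$$W^*=\mathsf W+B\big[U-(\mathsf W\bar x,\mathsf W^T\bar y)\big].\tag{13}$$

The coupling fails with probability at most $e^{-c\varepsilon^2S}$. It only requires $\|\mathsf W\|$ to be bounded and the four scalars $\langle X_a,\mathsf WX_b\rangle$ to be small.

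## E The quenched upper bound

**Lemma 6.** *For each point of $\mathcal B$ and each $\varepsilon>0$, there is a neighborhood that, with high probability, contains the parameters of at most $e^{k(G+\varepsilon)}$ uninvadable equilibria.*

*Proof.* Use the normalization of the given point. After rescaling, each such equilibrium solves

$$h=Wx-\nu(\langle\mathbf 1,x\rangle-m)\mathbf 1,\qquad x=(h-t)_+/b.\tag{14}$$

The quantities $\|x\|$, $\langle\mathbf 1,n\rangle$ and $\langle\mathbf 1,x\rangle$ are within $o(1)$ of $1$, $1$ and $m$. We may assume $\|h\|\le4/\sqrt\phi$. By Lemma 5 and Markov's inequality, it suffices to bound the $\mathbb P_U$-expected count by $e^{kG+o(k)}$. We use Kac–Rice in $h$, and omit $o(1)$ errors below.

Put $\tilde x=x-\bar x$ and $\alpha_j=\langle\tilde x,e_j\rangle$ for $j\le4$. Since $e$ is tame and $x$ has about $\phi S$ nonzero entries, $|\alpha|\le K$. Define

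$$\binom{c_1}{c_2}=\mathsf V^{-1}\binom{\langle x,\bar x\rangle}{\gamma\langle x,\bar y\rangle},\qquad s^2=1-(c_1,c_2)\mathsf V\binom{c_1}{c_2},\qquad x^\circ=x-c_1\bar x-\frac{c_2}\gamma\bar y.$$

Then $x^\circ\perp\bar y$. Subtract $c_1W\bar x+c_2W^T\bar y$ from $Wx$ and use (5). On $\bar y^\perp$, the conditional covariance of $Wx$ is at most $s^2+\gamma x^\circ\otimes x^\circ$, with equality off a bounded-dimensional subspace. Along $\bar y$ its variance is $o(1)$. So only $w=h-B[U]x$ orthogonal to $\bar y$ contributes, with density at most

$$\max_{\chi'}\ e^{k(s^2\hat q-\gamma\chi'^2)/2}\prod_i\varphi_{s^2}\big(w_i-\gamma\chi'x_i^\circ+s^2\bar y_i\big).$$

The maximizer is $\chi'=\langle w,x^\circ\rangle/(s^2+\gamma\|x^\circ\|^2)$. Write it as $\chi+\epsilon$, where $|\epsilon|\le K$.

By (12), the argument of the density is $Y-\gamma\epsilon x$, with

$$Y=h-\gamma\chi x-u-\Delta,\qquad\Delta=B[U]\tilde x+\gamma(\chi-c_1\chi')\bar x+(1-q-s^2-c_2\chi')\bar y.$$

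The quantities Δ, $s^2$ and $\langle Y,x\rangle=b+tm-\gamma\chi-\langle u+\Delta,x\rangle$ depend on $h$ only through $(\alpha,\epsilon)$.

Discretize these five parameters. Insert the multipliers $\kappa,\lambda,\omega$ and $v'=v+\sqrt\phi\,\alpha\cdot e$, and integrate over $h$. Using (8), the exponent divided by $k$ is at most the maximum of

$$\begin{aligned}\mathcal E(\alpha,\epsilon)={}&\ell(b)-\log b+\phi^{-1}\mathbb E\mathcal L(u+\Delta,v',s^2)+\frac\kappa2+\lambda m+\omega-\langle x,v'\rangle\\ &+\frac{s^2\hat q-\gamma\chi'^2}2+\frac{\gamma\epsilon\langle Y,x\rangle-\gamma^2\epsilon^2/2}{s^2}.\end{aligned}$$

Since $\langle\bar x,v\rangle=\gamma\chi r+(1-q)\hat q$, we have $\mathcal E(0,0)=G$.

The origin is stationary. The derivative in ϵ is $-\gamma r-\gamma\chi+\gamma(\chi+r)=0$. For a variation in α, (12) gives

$$\delta s^2=-2\langle\tilde x,\bar x\rangle,\qquad\langle\bar y,\delta\Delta\rangle=\langle\tilde x,v+\hat\chi\bar x\rangle-\hat q\,\delta s^2.$$

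The heat equation gives $\phi^{-1}\mathbb E\,\partial_{s^2}\mathcal L=(\hat\chi+\hat q)/2$. The total variation is therefore $\hat\chi\langle\tilde x,\bar x\rangle+\hat\chi\,\delta s^2/2=0$.

For the remainder, note that $\mathsf V\succeq(1-\gamma)\operatorname{diag}(q,\hat q)$. Thus Δ is $\sqrt\phi$ times a linear function of α, plus ϕ times a polynomial in $(\alpha,\epsilon)$, with tame coefficients. Also $s^2-1$ is ϕ times a polynomial with coefficients $O(K)$. By (10), the term containing $\mathcal L$ has Hessian $O(K\phi)$ throughout the parameter range. Hence

$$\mathcal E-G\le-\sqrt\phi\,|\alpha|^2-\frac\gamma2\epsilon^2+K\phi|\alpha|^2+K\sqrt\phi\,|\epsilon|(|\alpha|+|\epsilon|)\le0.\qquad∎$$

## F The quenched lower bound

Fix a point of $\mathcal B$ with $\beta>1$ and $G>0$. Fix deterministic fields $U$ whose empirical law converges to $N(0,\mathsf V)$ with all moments. Up to a permutation and an $o(1)$ error in (13), these represent all typical fields.

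Let π be the product of the single-species laws, and put $\bar h=[h]=u+\gamma\chi\bar x+(1-q)\bar y$. Tildes denote subtraction of the π-mean. Call $h$ *typical* if its joint empirical law with $(U,\bar x,\bar y)$ is within a tolerance of its limit under π. Let the tolerance decrease slowly enough that this has π-probability tending to one.

We count typical solutions of the auxiliary equation

$$\tilde h=\mathsf W\tilde x-\nu(\langle\mathbf 1,x\rangle-m)\mathbf 1.\tag{15}$$

For typical $h$, the following hold up to $o(1)$:

- the last term of (15) vanishes;
- $\tilde x$ and $\tilde h=(1-q)\tilde y+\gamma\chi\tilde x$ are orthogonal to $u,v,\bar x,\bar y$;
- $\|\tilde x\|^2=1-q$ and $\langle\tilde x,\tilde y\rangle=\chi$.

### F.1 Stability and persistence

Call a diagonal matrix $T$ *η-admissible* if two conditions hold. Its entries lie in the disc $|T_{ii}-1/(2b)|\le1/(2b)$. Outside at most $\eta k$ species, it is uniformly within η of one of the profiles $x/(z+bx)$ or $n/(z+b)$, for some $\operatorname{Re}z\ge0$. Both profiles are zero on absent species.

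A matrix $V$ is *regular at $h$* if

$$\big\|\big(1-(V-\nu\mathbf 1\otimes\mathbf 1)T\big)^{-1}\big\|\le C_0\quad\text{for all η-admissible }T.$$

**Lemma 7.** *There are $C_0,\eta>0$, independent of $S$, with the following property. Given (15) at a typical $h$, with probability tending to one, $\|\mathsf W\|\le C/\sqrt\phi$, $\|W^*x-h\|=o(1)$, and both $\mathsf W$ and $W^*$ are regular at $h$.*

*Proof.* Represent $\mathsf W$ by (6) with $e=\tilde x/\|\tilde x\|$. The first two claims follow from (13) and the orthogonality relations. Also $\mathsf W\bar x$ and $\mathsf W^T\bar y$ are close to their unconditioned versions. By tameness, the term $B[\cdot]$ in (13) has norm at most $K\sqrt\phi$ on every set of at most $2k$ species.

Fix $T$ with support $J\subset I\cup E$, where $I=\operatorname{supp}x$ and $|E|\le2\eta k$. Write $T_J^{-1}=b+\Lambda$, so $\operatorname{Re}\Lambda\ge0$. Let Π project $\mathbb R^J$ onto the complement of the restrictions of $\tilde x,\bar x,\bar y$. For either matrix in the statement, it suffices to bound the inverse of

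$$M=\Lambda+b-Y-V,\qquad V=\Pi\mathsf W_J^0\Pi.$$

Here $Y$ collects the remaining terms. It has bounded rank and is independent of $V$.

We claim that $\operatorname{Re}\langle\zeta,Y\zeta\rangle\le\frac9{10}\|\zeta\|^2$, outside an exponentially unlikely event. There are three contributions besides the negligible $B[\cdot]$.

1. The symmetric part of $\mathsf W_J^0-V$ has norm below $3/4$. It consists of boundedly many Gaussian rows and columns, and its limiting norm is $\sqrt{(1+\gamma)|J|/(2k)}$.
2. For small η, we have $\|(e-\mathbf 1)_J\|=o_\sigma(1)$ and $\|(d-t\mathbf 1)_J\|\le C$. Since $\gamma t\le C$, the correction in (6) contributes at most $C\tau|\langle\mathbf 1,\zeta\rangle|\|\zeta\|+o_\sigma(1)\|\zeta\|^2$.
3. The competition contributes $-\nu|\langle\mathbf 1,\zeta\rangle|^2$.

The assumption on μ makes ν a large multiple of $\tau^2$, which proves the claim.

Take η small enough that $|J|\le\beta k$. Since $b-\gamma\ge\beta$, Brouwer's theorem gives $|g|\le1$ with

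$$g=k^{-1}\sum_{i\in J}(\Lambda_i+b-\gamma g)^{-1}.$$

By the claim, $R=(\Lambda+b-Y-\gamma g\Pi)^{-1}$ has norm at most 10. It differs from the corresponding diagonal resolvent by bounded rank. Consequently

$$\mathbb E[VRV]=\gamma g\Pi+o(1),\qquad k^{-1}\operatorname{Tr}R^*R\le\beta^{-1}+o(1).$$

Replace the independent Gaussian coordinates of $V$ by free semicirculars, and split the result into creation and annihilation parts $L+L'^*$. Then

$$M_{\rm free}=(1-L'^*R)R^{-1}(1-RL)+o(1),\qquad\|RL\|^2,\ \|L'^*R\|^2\le\beta^{-1}+o(1).$$

Thus $M_{\rm free}$ has a bounded inverse.

We now use the following theorem [15]. Let $X=A_0+\sum g_jA_j$ be a self-adjoint Gaussian matrix of dimension $n$. Put $v^2=\|\operatorname{Cov}X\|$ and $\varsigma^2=\|\sum A_j^2\|$. With probability at least $1-e^{-s^2}$, its spectrum lies within $C((v\varsigma)^{1/2}(\log n)^{3/4}+vs)$ of the spectrum of $X_{\rm free}$.

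Apply this to the self-adjoint dilation of $M$, for which $v=O(k^{-1/2})$ and $\varsigma=O(1)$. The inverse of $M$ is bounded outside probability $e^{-ck}$. Neither the bound nor $c$ depends on η.

Finally, remove the few species for which $x_i$ is very small or very large. On the others, both families of profiles are totally bounded. The admissible matrices therefore have an $O(\eta)$-net in operator norm whose logarithmic size, divided by $k$, tends to zero with η. A union bound and a Neumann series finish the proof. ∎

Regularity has the following consequence. On a sufficiently small ball about $h$, of radius $\eta_1$ independent of $S$, few coordinates cross $t$. For two points of the ball, $x'-x''=T(h'-h'')$ with $T$ admissible. The map defining (14) or (15) is therefore bi-Lipschitz there.

By invariance of domain, a sufficiently small residual ε at $h$ yields a unique solution in the ball, at distance $O(\varepsilon)$. For (14), the resulting equilibrium is stable. Indeed, an eigenvalue in the closed right half-plane would make an admissible $T$, of the form $x'/(z+bx')$ or $n'/(z+b)$, give a singular matrix. Zero invasion rates have probability zero. These conclusions persist under small perturbations in operator norm.

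### F.2 The two moments

Let $Z$ count the typical solutions of (15) that satisfy the conclusions of Lemma 7.

**Lemma 8.** $\mathbb EZ=e^{kG+o(k)}$ *and* $\mathbb EZ^2\le e^{2kG+o(k)}$.

*Proof.* At a typical $h$, the Gaussian density is

$$e^{-k\gamma\chi^2/2+o(k)}\prod_i\varphi_{1-q}\big((1-q)\tilde y_i\big).$$

By (4), this equals $\pi(h)\,e^{k(G-\ell(b)+\log b)+o(k)}$. Kac–Rice, Lemma 7 and the two-sided form of (8) give the first moment.

For the second moment, put $X=\tilde x/\sqrt{1-q}$, $Y=\sqrt{1-q}\,\tilde y$ and $\hat h=Y+\gamma\chi X$. The equation becomes $\mathsf WX=\hat h+o(1)$. Use primes for a second solution, and discretize the overlap $\rho=\langle X,X'\rangle\ge-o_\sigma(1)$. Distinct counted solutions are $\eta_1$-separated, so $1-\rho$ is bounded below independently of $S$. By (8), each Jacobian contributes at most its first-moment value. Put $s^2=1-\rho^2$ and $\rho_0=(1000\Gamma^2)^{-1}$.

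*Case 1: $\rho\le1-\rho_0$.* Let $a_1=\langle X,Y'\rangle-\rho\chi$ and $a_2=\langle X',Y\rangle-\rho\chi$. By symmetry, assume $|a_2|\le|a_1|$. Typicality gives $|a_1|\le C\tau$, since the restriction of $Y'$ to any $2k$ species has norm $O(\tau)$.

Apply (7) with the test vectors $s^{-2}(Y-\rho Y',\,Y'-\rho Y)$. The joint density, divided by the product of the two marginal densities, is at most

$$e^{Ck\gamma a_1^2+o(k)}\prod_i\frac{\varphi_{s^2}(Y_i'-\rho Y_i)}{\varphi_1(Y_i')}.$$

Integrate against $\pi\otimes\pi$. Insert the tilt

$$\exp\sum_i\big(\lambda_1X_i(Y_i'-\rho Y_i)-\tfrac12\lambda_1^2s^2X_i^2+\lambda_2X_iX_i'\big),$$

whose value is fixed by the overlaps. The exponent relative to $(\mathbb EZ)^2$, divided by $k$, is then at most

$$C\gamma a_1^2-\lambda_1a_1+\tfrac12\lambda_1^2-\lambda_2\rho+\Upsilon,\tag{16}$$

where

$$\Upsilon=\phi^{-1}\mathbb E\log[\mathcal K],\qquad\mathcal K=\frac{\varphi_{s^2}(Y'-\rho Y-\lambda_1s^2X)}{\varphi_1(Y')}\,e^{\lambda_2XX'}.$$

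Here the bracket averages over two independent copies at one species.

We claim that, for $|\lambda_1|,|\lambda_2|\le C$,

$$|\Upsilon|\le\phi^c(\rho^2+\lambda_1^2+\lambda_2^2).\tag{17}$$

Since $X$ and $Y$ are centered, Υ and its gradient vanish at the origin. It suffices to bound its Hessian.

Suppose first that $|u|,|v|\le1$. Write the law of $(X,Y)$ as $\mathcal G+\varpi_1+\varpi_2$, where:

- $\mathcal G=\delta_0\otimes N(0,1)$;
- $\varpi_1$ accounts for translating and renormalizing $\mathcal G$ by $O(K\phi)$;
- $\varpi_2$ is the present branch minus the Gaussian tail removed from the absent branch.

The kernel $\mathcal K$ integrates to one against $\mathcal G$ in either argument. Hence $[\mathcal K]-1$ is its integral against $(\varpi_1+\varpi_2)^{\otimes2}$. The terms containing $\varpi_1$ are $O(K\phi^2)$.

The remaining terms are Gaussian integrals of mass $O(K\phi^2)$. Because $\rho\le1-\rho_0$ and the abundance variance is $o_\sigma(1)$, they are dominated by $Y,Y'=\tau(1+o_\sigma(1))$. There $\log\mathcal K=\tau^2(\rho/(1+\rho)+o_\sigma(1))$. These terms are thus at most $\phi^{2/(1+\rho)-o_\sigma(1)}\le\phi^{1+2c}$. Taking two derivatives costs only a factor $K$.

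For other fields, the tilted law is a mixture of four nondegenerate truncated Gaussians, so the Hessian is at most $K(1+|u|+|v|)^C$. Such fields have probability at most $e^{-1/(K\phi)}$. This proves (17).

Choose $\lambda_2=\rho$ and $\lambda_1=C'\gamma a_1$, with $C'$ large. Both are bounded, since $\gamma\tau\le\Gamma$. Then (16) is nonpositive.

*Case 2: $\rho>1-\rho_0$.* Condition on the first solution, and set

$$e=\frac{X'-\rho X}s,\qquad a_*=\langle e,\hat h\rangle,\qquad g=\frac{\hat h'-\rho\hat h}s-\gamma a_*X,\qquad b+\zeta=\langle e,g\rangle.$$

Discretize $a_*$ and ζ. By (6), the conditional mean of $\mathsf We$ is $\gamma a_*X$, and its covariance is at most $1+\gamma e\otimes e$. Change variables from $h'$ to $g$. The second Kac–Rice integral is at most

$$\exp k\big(\ell(b)-\log b+\tfrac\theta2(b+\zeta)^2+o(1)\big)\tag{18}$$

times the standard Gaussian probability of the constraints on $g$.

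With the overlaps fixed, $e_i$ is a function of $g_i$ with derivative $n_i'/b$. For $c<b$, the map $g_i\mapsto g_i-ce_i$ is an increasing bijection. Therefore

$$\int\varphi_1(g_i)\,e^{cg_ie_i-c^2e_i^2/2}\,(1-cn_i'/b)\,dg_i=1.$$

Take $c=b-p_\zeta$ and apply Markov's inequality, using $\|e\|=\langle\mathbf 1,n'\rangle=1$ up to $o(1)$. The integral is at most $e^{-kP(b,\zeta)+o(k)}$. By Lemma 2, this is at most $e^{o(k)}$ when $\zeta\le1/\gamma-1$.

Suppose instead that $\zeta>1/\gamma-1\ge\tau/(2\Gamma)$. Off $I\cup I'$, the vector $e$ has norm $O(\sqrt\phi)$, while $\|g\|\le C/\sqrt\phi$ for counted pairs. Hence $\|g_{I\cup I'}\|\ge\zeta/2$. All but $o_\sigma(1)k$ of the positive entries of $x'$ exceed $1/2$, so $|I'\setminus I|\le9\rho_0k$. A union bound over $I'\setminus I$ bounds the Gaussian probability by

$$\exp k(5\rho_0\tau^2+C-\zeta^2/16).$$

This outweighs (18).

Case 2 and the diagonal thus contribute at most $e^{kG+o(k)}$. Since $G>0$, the lemma follows. ∎

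### F.3 From moments to typical samples

By Paley–Zygmund, $Z\ge e^{kG-o(k)}$ with probability $e^{-o(S)}$. Fix a small $\varepsilon>0$. By Gaussian isoperimetry, outside probability $e^{-c\varepsilon^2S}$, the matrix $\mathsf W$ is within ε in Frobenius norm of a matrix with this many counted solutions.

By (13) and Lemma 7, each of them solves (14) for the coupled matrix $W$, with residual $O(\varepsilon)$. Section F.1 supplies a stable equilibrium within $O(\varepsilon)$ of each. These equilibria are distinct, since the original solutions are $\eta_1$-separated.

Lemma 5 transfers the conclusion to the original law, so $\mathcal N^-\ge e^{kG-o(k)}$ with high probability. By continuity, points with $\beta>1$ approximate the maximum defining Σ. Thus, whenever $\Sigma>0$,

$$\mathcal N^-\ge e^{S\Sigma-o(S)}\quad\text{with high probability}.\tag{19}$$

## G The critical line and the dynamics

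**Uniqueness and location.** Fix $(\beta,t,m)\in\mathcal B$. Wherever $G^A\ge-1$, (9) gives $\bar\Phi(t)/\phi\le C\tau$. Differentiating (2) there yields

$$\partial_\gamma G^A=\frac{t^2m^2}{2(1+\gamma)^2}+O(\tau)\ge\frac{\tau^2}3.$$

By Lemma 4, $G$ also increases at rate at least $\tau^2/4$ there.

Both maxima are negative at $\gamma\tau=3/2$, by (9) and Lemma 2. Both are positive at $\gamma\tau=\Gamma$, by Lemma 3. Each therefore has one zero, and the zeros differ by $O(K\phi)=\sigma^{-2+o(1)}$. At $\gamma_A$, Lemma 3 gives $\Psi=O(\log\tau)$. This is the asymptotic formula in (c).

**The counts.** Cover $\mathcal B$ by finitely many neighborhoods from Lemma 6, and use Lemmas 1 and 3 on their complement.

If $\Sigma<0$, then $\Psi\le C\log\tau$, so $G^A<0$ at all points outside $\mathcal B$ with $\beta\ge1$. Upper semicontinuity and compactness give $\mathcal N^+=0$ with high probability. For $\gamma\tau<3/2$, Lemmas 1 and 3 suffice.

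If $\Sigma>0$, the same argument gives $\mathcal N^+\le e^{S\Sigma+o(S)}$, which matches (19).

**Strict inequality.** A typical $W$ satisfies $\langle\mathbf 1,W\mathbf 1\rangle\to0$ and $\|W\mathbf 1\|^2\to\phi^{-2}$. Consider the Kac–Rice integral of Lemma 1 near $\mathcal B$, and put $\chi=(b+tm)/(1+\gamma)$ and $y=h-\gamma\chi x$.

By (6), $\langle\mathbf 1,W\mathbf 1\rangle$ concentrates exponentially at $m(1+\gamma)\langle\mathbf 1,y\rangle$. When this is near zero, $\|W\mathbf 1\|^2$ concentrates near $\phi^{-2}+m^2(\|y\|^2-\phi^{-1})$. Typicality of $W$ thus requires $y$ to have empirical mean zero and second moment one.

In that integral, the absent entries of $y$ are independent truncated Gaussians. By (11), the two requirements can hold together only with exponentially small probability. Restricting to typical $W$ therefore lowers the first-moment exponent by some $c(\sigma)>0$, uniformly in γ.

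Consequently $\Sigma\le\Sigma^A-c(\sigma)$ whenever $\Sigma>0$. Letting $\gamma\downarrow\gamma_{FR}$ gives $\gamma_A<\gamma_{FR}$.

**Dynamics.** If $\mathcal N^+=0$, each of the finitely many equilibria has a Jacobian eigenvalue with positive real part. By the center-stable manifold theorem, the convergent initial conditions form a null set.

For boundedness, take $s=\lfloor cS/(\sigma^2\log\sigma)\rfloor$. By a union bound, with high probability all $s\times s$ submatrices of $\sigma a/\sqrt S$ have norm at most $1/4$. Splitting $N$ into blocks of $s$ entries in decreasing order gives

$$\sigma S^{-1/2}|N^TaN|\le\tfrac14\big(|N|_2+|N|_1/\sqrt s\big)^2.$$

Since $\mu\ge S/(2s)$, we obtain $\frac d{dt}|N|_1\le|N|_1-\frac12|N|_2^2$. All positive trajectories are bounded. This proves the theorem, given Lemma 9 below. ∎

## H Instability above May's bound

Earlier work suggests that abundances do not change the stability threshold [13]. We need a bound strong enough to apply to all equilibria at once. In this appendix, matrices are restricted to the support, $\hat W=W-\nu\mathbf 1\otimes\mathbf 1$, and constants may depend on all fixed parameters.

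**Lemma 9.** *Fix $0\le\gamma<1$ and $C_1,\varepsilon>0$. Suppose $1/C_1\le b\le(1-\varepsilon)(1+\gamma)$ and $|t|,|\nu|\le C_1$. Let $x>0$ satisfy $\|x\|=1$, $\prod x_i\ge e^{-C_1k}$ and $\nu m\ge t$. Put $D=\operatorname{diag}x$. Given $Wx=bx+t\mathbf 1$, the probability that $D(\hat W-b)$ has no eigenvalue with positive real part is superexponentially small in $k$, uniformly. The same holds for $D=1$ without conditioning.*

*Proof.* We treat $D=\operatorname{diag}x$. The other case uses the same argument without the vector $v_0$ below.

Suppose the probability is at least $e^{-C_2k}$ along a sequence. Pass to a subsequence along which $b$ converges and the empirical law of $x$ converges to that of a variable $d>0$. We may assume $\|\hat W\|\le C_3$. Define

$$T_z=D(z+bD)^{-1},\qquad Y_z=T_z^{-1}-\hat W,\qquad X_z=1-\hat WT_z.$$

Since $X_z^{-1}=1+\hat WY_z^{-1}$, the small singular values of $Y_z$ control those of $X_z$.

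*Step 1: small singular values.* Fix $A,\eta>0$ and an interval in $(0,\infty)$. We show that, outside probability $O(e^{-Ak})$, some $z$ in the interval satisfies

$$\sum_j\log^+\big(\eta/s_j(Y_z)\big)\le C\eta k,\tag{20}$$

where $s_1\le s_2\le\cdots$ are the singular values.

First replace $\hat W$ by an unconditioned matrix, a change of bounded rank. That matrix has an i.i.d. Gaussian component of variance $(1-\gamma)/k$. After deleting $j\ge2$ rows, the negative second moment identity [18] bounds the expected sum of inverse squared singular values by $Ck^2/j$. Thus

$$\mathbb E\#\{j:s_j\le s\}\le C(ks+1).\tag{21}$$

By Gaussian concentration, outside probability $e^{-ck^{5/4}}$, at most $k^{7/8}$ singular values lie below $k^{-1/4}$. The others contribute at most $C\eta k$ to (20).

Next we use [16, Theorem 1.1]. Let a real algebraic set in $\mathbb R^n$ have codimension at least $p$ and equations of degree at most Δ. A uniform point of a ball of radius $R$ lies within ϵ of it with probability at most $4e(4n\Delta\epsilon/R)^p$, provided $\epsilon\le R/((4\Delta+1)n)$. An isotropic Gaussian is a mixture of uniform laws on balls. For our matrices, including those conditioned on $Wx$, this gives the bound $(k^C\epsilon)^p+e^{-k^2}$.

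Corank $j$ has codimension $j^2$. Hence $s_j\ge k^{-C}e^{-2Ak/j^2}$ for all $j$, outside probability $e^{-Ak}$. By interlacing, all singular values of $Y_z$ except a fixed number $j_0$ contribute at most $C\eta k$ to (20).

To control the rest, choose distinct $z_1,\dots,z_L$ in the interval. Suppose that $s_1(Y_{z_l})\le\epsilon=e^{-\eta k/j_0}$ for every $l$, with unit singular vectors $v_l$. These are approximate eigenvectors of $D(\hat W-b)$. The unit vector $v_0$ along $x$ is an exact eigenvector, with eigenvalue $t-\nu m\le0$.

Apply the Lagrange interpolation polynomials of these eigenvalues to the matrix, whose norm is $O(\sqrt k)$. This shows that $(v_0,\dots,v_L)$ has least singular value at least $k^{-C_L}$. A change of $W$ of size $k^{C_L}\epsilon$ therefore preserves $Wx$ and makes every $Y_{z_l}$ singular.

Within the conditioning space, this singular set has codimension at least $L$. Its eigenvectors are independent, and they provide $L(k-1)$ parameters against $Lk$ linear conditions. The tube bound gives probability at most $(k^{C_L}\epsilon)^L+e^{-k^2}$. Taking $L$ large proves (20).

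*Step 2: analytic continuation.* Let $w$ be an elliptic element free from $d$. With $T_z=d/(z+bd)$, put $\Lambda(z)=\log\operatorname{Det}(1-wT_z)$, where Det is the Fuglede–Kadison determinant [17]. By (21), its regularizations converge uniformly. So Λ is continuous on $[0,\infty)$, with $\Lambda(0)=\ell(b)-\log b$.

Regularized log-determinants concentrate at speed $k^2$. By Step 1 and a diagonal argument, we can choose samples without unstable eigenvalues such that every interval contains points where $k^{-1}\log\det X_z-\Lambda(z)\to0$.

These functions of $z$ are holomorphic on $\operatorname{Re}z>0$, and their real parts are uniformly bounded above. By Montel's theorem, Λ extends holomorphically to that half-plane.

*Step 3: contradiction.* For large $z$,

$$\|T_z^{1/2}wT_z^{1/2}\|\le2(\|T_z\|\,\mathbb ET_z)^{1/2}<1.$$

The power series of Λ then involves only moments without $w^*$. These are unchanged when $w$ is replaced by $\sqrt\gamma\,\mathsf s$, with $\mathsf s$ semicircular. Therefore, for large $z$,

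$$\Lambda(z)=\log\operatorname{Det}(1-\sqrt\gamma\,\mathsf sT_z)=\int\log|z-\lambda|\,\varrho(d\lambda)-\mathbb E\log(z+bd).$$

Here ϱ is the law of $d^{1/2}(\sqrt\gamma\,\mathsf s-b)d^{1/2}$, whose support is bounded above.

Step 2 and Stieltjes inversion force $\varrho(0,\infty)=0$, so the identity holds for every $z>0$. Let $z\downarrow0$. Upper semicontinuity of Det gives $\ell(b)\le\ell_{\rm sc}(b)$, where $\ell_{\rm sc}$ is the logarithmic potential of the semicircle law of variance γ.

The two potentials agree at $b=1+\gamma$. Below that point, $\ell'_{\rm sc}(b)>b/(1+\gamma)=\ell'(b)$. Hence $\ell(b)>\ell_{\rm sc}(b)$, a contradiction. ∎
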